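# COMPLEX-DEMAND COVERING HAS NO FPTAS UNDER ETH: A TRICHOTOMY FOR UNBOUNDED KNAPSACK WITH A FIXED MONOTONE, HOMOGENEOUS, SEMI-ALGEBRAIC CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The COVERING problem asks for a cheapest collection of alternating current generators whose total complex power reaches a given magnitude. It has a polynomial-time approximation scheme (PTAS). We show that it has no fully polynomial scheme (FPTAS) unless the Exponential Time Hypothesis (ETH) fails. It misses one only narrowly: with unbounded integer variables, we give a scheme whose dependence on the accuracy is $(1/\epsilon)^{O(\log\log(1/\epsilon))}$.

Both results belong to a classification of unbounded covering and packing Knapsack problems whose constraint applies a fixed continuous, positive, monotone, homogeneous, semi-algebraic function to a fixed number of nonnegative linear forms. Under ETH there are exactly three cases, decided by the shape of that function: an FPTAS, an almost fully polynomial scheme but no FPTAS, and a PTAS but no efficient PTAS. Under ETH our construction also excludes an FPTAS for chance-constrained Knapsack with independent normal sizes.

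**Keywords.** Complex power, non-linear Knapsack, approximation scheme, Exponential Time Hypothesis.

## 1. INTRODUCTION

### 1.1. Motivation and problem model

Power in an alternating current system has an active and a reactive part, and equipment is rated by the Euclidean length of this vector. Nguyen [16] studied two integer programs based on this rating. One serves the most profitable users within a capacity, and the other buys the cheapest generators that meet a demand. Both have the form

$$\text{PACKING}(F)\qquad \max\{c^Tx:\ F(Dx)\le C,\ x\in\mathbb Z_+^n\},$$

$$\text{COVERING}(F)\qquad \min\{c^Tx:\ F(Dx)\ge C,\ x\in\mathbb Z_+^n\}.$$

The values $c_j$ and the threshold $C$ are positive integers. The columns $d_j\in\mathbb Z_+^r$ of $D$ are nonzero demand vectors. When $r=2$ and $F$ is the Euclidean norm, we write simply PACKING and COVERING.

Nguyen gave a PTAS for each problem and described these schemes as best possible because the problems are NP-hard. But NP-hardness does not exclude an FPTAS, as the classical Knapsack problem shows. The difference matters, since the running times in [16] have $1/\epsilon$ in the exponent of $n$. We ask which kind of scheme each problem really admits, and which property of $F$ is responsible.

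Call $F:\mathbb R_+^r\to\mathbb R_+$ *admissible* if:

- it is continuous, nondecreasing in each coordinate, and positive outside the origin;
- $F(ty)=tF(y)$ for all $t\ge0$;
- its graph is defined by a Boolean combination of polynomial inequalities with integer coefficients.

The function $F$, and hence $r$, is fixed and is not part of the input.

### 1.2. Related work

Woeginger [20] showed that binary PACKING has no FPTAS unless P = NP. Yu and Chau [21] introduced its application to power systems, and Chau, Elbassioni and Khonji [3] gave a PTAS. On the covering side, Elbassioni, Karapetyan and Nguyen [8] obtained a PTAS for integer variables and a quasi-polynomial scheme for binary variables, with a fixed number of squares. Kulik and Shachnai [14] excluded an efficient PTAS for two-dimensional linear Knapsack. We adapt their use of a subset-sum problem in the easier of our two lower bounds.

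The reductions of [14, 20] force a sum to hit an exact target by penalizing deviations on both sides. This is not available for COVERING, because a convex norm rewards deviation. COVERING is closer to convex maximization in low dimension, which can be solved by listing the vertices of a projected polytope; see Nikolova et al. [17].

For shortest paths, Gusfield [11] bounded the number of such vertices by a doubling argument, and Chillara, Gajjar and Raja [4] treated several parameters. Our main algorithm combines this approach with the support bound of Eisenbrand and Shmonin [7]. Carstensen [2] and Mulmuley and Shah [15] proved superpolynomial lower bounds for paths. From them we borrow the idea of keeping copies of a gadget in step through widely separated scales. A graph, however, can check consistency at every layer, whereas a Knapsack has only one sum.

The $\tau$-conjecture for Newton polygons [13] would have bounded polynomially the number of vertices in a planar projection of a Knapsack polytope with small weights. A disproof of that conjecture has recently appeared [22]. We do not use it.

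### 1.3. Our contribution and technique

Let $|\mathcal I|$ be the binary size of an instance.

**Theorem 1.** *COVERING has an approximation scheme with running time $|\mathcal I|^{O(1)}(1/\epsilon)^{O(\log\log(1/\epsilon))}$. Under ETH it has no scheme with running time*

$$N^{o(\log\log\log N)},\qquad N=|\mathcal I|/\epsilon, \tag{1}$$

*and in particular no FPTAS. The lower bound also holds for binary variables.*

This is a special case of the following classification. Throughout, $\sigma=1$ for COVERING$(F)$ and $\sigma=-1$ for PACKING$(F)$, so that both constraints read $\sigma F(Dx)\ge\sigma C$.

**Theorem 2.** *Let $F$ be admissible, and consider COVERING$(F)$ or PACKING$(F)$.*

*(i) If $\sigma F$ is a maximum of finitely many linear forms, there is an FPTAS.*

*(ii) If $\sigma F$ is convex but not of this form, there is a scheme with running time $|\mathcal I|^{O(1)}(1/\epsilon)^{O(\log\log(1/\epsilon))}$. Under ETH there is none with running time (1).*

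*(iii) If $\sigma F$ is not convex, there is a PTAS. Under ETH there is no efficient PTAS.*

*The hidden constants depend on $F$. Both lower bounds also hold for binary variables.*

Thus COVERING is in class (ii) and PACKING is in class (iii), and the same holds for every fixed number $r\ge2$ of squares.

The algorithm in (ii) explains why we use ETH. If approximating such a problem within $1\pm|\mathcal I|^{-O(1)}$ were NP-hard, every problem in NP could be solved in time $n^{O(\log\log n)}$.

The main work is the lower bound in (ii). We compress a 3-SAT formula with $\nu$ variables into a multiple-choice Knapsack instance of size $2^{O(\nu/\log\log\nu)}$. Each solution determines a point on or above a parabola, and the points on the parabola come exactly from satisfying assignments. The compression is obtained by letting many consistency checks, at very different scales, share one linear constraint.

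The construction also applies to chance-constrained Knapsack with independent normal sizes. That problem has a PTAS [10], and an FPTAS if its constraint may be relaxed [18].

**Corollary 1.** *Under ETH, the problem $\max\{c^Tx:\ \mu^Tx+\sqrt{v^Tx}\le C,\ x\in\{0,1\}^n\}$ with positive integer data has no scheme with running time (1).*

### 1.4. Basic notions on approximation algorithms

An *approximation scheme* receives an instance and a small $\epsilon>0$. It returns a feasible solution whose value differs from the optimum OPT by at most $\epsilon\,\mathrm{OPT}$. It is a PTAS if it runs in polynomial time for each fixed $\epsilon$, an *efficient* PTAS if it runs in time $g(\epsilon)|\mathcal I|^{O(1)}$ for a computable $g$, and an FPTAS if it runs in time $(|\mathcal I|/\epsilon)^{O(1)}$.

ETH [12] implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$. It also implies that a clique of size $\kappa$ cannot be found in time $g(\kappa)n^{O(1)}$ for any computable $g$ [5, Chapter 14].

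We use two standard facts from [1]. A semi-algebraic function is smooth on a dense open semi-algebraic set, which has finitely many connected components. A nonempty semi-algebraic set defined over $\mathbb Q$ contains a point with algebraic coordinates. Logarithms are to base two, and $[n]=\{1,\dots,n\}$.

## 2. APPROXIMATION SCHEMES FOR PACKING AND COVERING

This section proves the positive statements of Theorem 2. It suffices to achieve relative error $O(\epsilon)$.

An admissible $F$ lies between two positive multiples of the $\ell_1$-norm, so OPT has polynomially many bits. Feasibility can be tested in polynomial time. We may assume $\mathrm{OPT}>0$, and we fix an optimal solution $x^*$.

**Lemma 1.** *For every admissible $F$, both problems have a PTAS.*

*Proof.* We follow the enumeration method of [9, 16]. Put $K=\lceil r/\epsilon\rceil$. Try every vector $s+z$ in which $s\in\mathbb Z_+^n$ has at most $K$ items and $z$ has at most $r$ nonzero entries. Each of these entries has the form $\lfloor(1+\epsilon)^i\rfloor$ and polynomially many bits. Return the best feasible vector.

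If $x^*$ has at most $K$ items, it is found. Otherwise let $s$ consist of its $K$ most valuable items. Then $x^*-s$ is supported on $J=\{j:c_j\le\mathrm{OPT}/K\}$. Optimize $c^Tz$, in the direction of the given problem, over real $z\ge0$ supported on $J$ with $\sigma Dz\ge\sigma D(x^*-s)$. A basic optimum has at most $r$ nonzero entries and is at least as good as $x^*-s$.

Round these entries to allowed values or to zero, upwards for covering and downwards for packing. Monotonicity preserves feasibility. Entry $z_j$ changes by at most $\epsilon z_j+2$, so the resulting value is within $O(\epsilon)\mathrm{OPT}$ of OPT. ∎

Now suppose that $\sigma F$ is convex. Given positive integer weights $w_j$, call $w^Tx$ the *weight* of $x$. For a finite set $S$ of solutions and $\theta\in\mathbb R^r$, let $\mathrm{best}_\theta(S)$ keep, for each weight, one element of $S$ with the largest $\theta^TDx$. Ties are broken lexicographically.

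**Algorithm 1.** For every power of two $Z$ up to the bound on OPT, do the following.

1. Replace each item $j$ by a bundle of $\lceil\epsilon Z/c_j\rceil$ copies, scaling $c_j$ and $d_j$ accordingly.
2. Put $w_j=\lceil c_j/(\epsilon^2Z)\rceil$ and $L=\lceil8/\epsilon^2\rceil$. Discard solutions of weight above $L$ whenever they arise.
3. Let $S_0$ consist of the nonnegative integer multiples of the unit vectors.
4. For $i=0,\dots,\lceil\log\log(L+1)\rceil$, branch over all sets of the form $T_i=\mathrm{best}_\theta(S_i)$, and put $S_{i+1}=T_i+T_i$.

Return the best feasible solution encountered.

**Lemma 2.** *If $\sigma F$ is convex, Algorithm 1 has relative error $O(\epsilon)$ and running time $|\mathcal I|^{O(1)}(1/\epsilon)^{O(\log\log(1/\epsilon))}$. In class (i) it can be made fully polynomial.*

*Proof.* Consider the run with $Z\le\mathrm{OPT}<2Z$.

*Bundling.* Call an original item small if $c_j<\epsilon Z$. Suppose the small items of $x^*$ have total value $\gamma>0$. Then $x^*$ is a convex combination of the vectors obtained by replacing all of them with $\gamma/c_j$ copies of a single small item $j$. By convexity, one of these vectors satisfies the constraint. Round its small coordinate to whole bundles in the feasible direction. This gives a feasible solution $x'$ made of bundles, with value within $2\epsilon Z$ of OPT. If $\gamma=0$, take $x'=x^*$.

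*Weights.* After bundling, every solution satisfies

$$c^Tx\le\epsilon^2Z\,w^Tx\le(1+\epsilon)c^Tx.$$

Hence $b=w^Tx'\le L$, and every solution of weight $b$ has value within $O(\epsilon)\mathrm{OPT}$ of OPT. The convex function $\sigma F$ attains its maximum over $\mathrm{conv}\{Dx:x\in\mathbb Z_+^n,\ w^Tx=b\}$ at a vertex. Choose $\theta$ so that this vertex is the unique maximizer of $\theta^Ty$. Every solution of weight $b$ that maximizes $\theta^TDx$ is then feasible.

*Support.* Take the lexicographically largest such solution $x$. Suppose two different subsets of its support have the same weight. Adding and subtracting the difference of their incidence vectors gives two more maximizers, one of them lexicographically larger. So all subset weights are distinct, and the support has size at most $\log(L+1)$. This is the argument of [7].

*Branching.* Follow the branch that always uses this $\theta$. By induction, for every sum of $2^i$ elements of $S_0$ with weight at most $L$, the set $T_i$ has an element of the same weight that is at least as good for $\theta$. The last set therefore contains a feasible solution of weight $b$.

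The set $\mathrm{best}_\theta(S)$ depends only on the signs of $\theta^TD(x-\tilde x)$ for $x,\tilde x\in S$. In fixed dimension these sign patterns can be listed in polynomial time [6]. Since $|S_0|\le nL+1$ and $|S_i|\le(L+1)^2$ for $i\ge1$, the total time is $|\mathcal I|^{O(1)}L^{O(\log\log L)}$.

In class (i), one of the finitely many forms defining $\sigma F$ satisfies $\theta^TDx'\ge\sigma C$. Follow one branch for each form. Their coefficients can be taken in a fixed algebraic number field, so the running time is fully polynomial. ∎

## 3. PLACING SATISFYING ASSIGNMENTS ON A PARABOLA

A *multiple-choice system* consists of $m$ groups of options. Each option $o$ has two integers $A_o,B_o$ and a vector $a_o\in\mathbb Z^d$ with entries of absolute value at most $W$. A *selection* takes one option from each group. It is *balanced* if its vectors sum to zero. We write $A$ and $B$ for the sums of its $A_o$ and $B_o$.

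**Theorem 3.** *From a 3-CNF formula with $\nu$ variables one can construct, in time $2^{O(\nu/\log\log\nu)}$, a multiple-choice system with*

$$m=\nu^{o(1)},\qquad d\log(2mW+1)=O(\nu/\log\log\nu),$$

*such that every balanced selection satisfies $A\ge B^2$. Some balanced selection satisfies $A=B^2$ if and only if the formula is satisfiable.*

Here is the plan. An assignment is cut into integers $X_1,\dots,X_E$, and each group stores its own copies of a few of them. The number $B$ is a weighted sum of all copies. If $A$ contained the right squares and cross products $X_iX_e$, then $A-B^2$ would measure the disagreement between copies.

A product of numbers stored in different groups can be formed with one balance constraint. One group *buys* an amount, and the other states the same amount and multiplies it by a *price*. Separate constraints for all products would be too expensive, so we let $k$ amounts share each constraint. A buyer is then exposed to the prices meant for others. The smaller prices are harmless. The buyer must subtract the larger ones, so it must store enough to compute them. We first arrange that this requirement does not force any group to store too much.

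### 3.1. Rows, cells and groups

Let $\nu$ be large, and put $k=\lfloor\frac12\log\log\nu\rfloor$ and $s=k4^k$. A *label* is a map $\{0,1\}^{k-1}\to[s]$. The number of labels is the even number

$$H=s^{2^{k-1}}=\nu^{o(1)}.$$

A *row* is a pair consisting of a *level* in $[k]$ and a label. Number the rows $1,\dots,E$, where $E=kH$, so that the level $\ell(i)$ of row $i$ is nondecreasing. A *cell* is a pair $(i,z)$ of a row $i$ and a label $z$, called its column.

For $\pi:\{0,1\}^k\to[s]$, a level $\ell$ and a bit $\beta$, let $\pi^{\ell,\beta}$ be the label obtained by fixing the $\ell$-th argument of $\pi$ to $\beta$. The *stack* $\pi$ consists of $k$ cells: for each $\ell$, the cell with row $(\ell,\pi^{\ell,0})$ and column $\pi^{\ell,1}$.

For fixed $\ell$, the map $\pi\mapsto(\pi^{\ell,0},\pi^{\ell,1})$ is a bijection. So the $H^2$ stacks partition the cells. Write $u'\prec u$ if the cells $u',u$ are in the same stack and $u'$ has the smaller level.

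There is one group for each set $V\subseteq[s]$ of size $2^{k+1}$, so $m\le H^4$. A label $z$ is *$(V,\ell)$-marked* if every binary string of length $\ell-1$ is a prefix of some $\omega$ with $z(\omega)\in V$. Such a label is also $(V,\ell')$-marked for all $\ell'\le\ell$. We say that:

- $V$ *holds row* $i$ if the label of that row is $(V,\ell(i))$-marked;
- $V$ *holds cell* $(i,z)$ if $z$ is $(V,\ell(i))$-marked.

These are separate notions: a group may hold a row without holding its cells.

**Lemma 3.**

*(a) Each group holds at most $H$ rows and at most $H^2$ cells.*

*(b) If $V$ holds row $i$ and $(i',z')\prec(i,z)$, then $V$ holds all cells $(e,z')$ with $e\le i'$.*

*(c) If $V$ holds cell $u$ and $(i',z')\prec u$, then $V$ holds row $i'$.*

*(d) For each stack there is a group that holds, for every cell $(i,z)$ of the stack, row $i$ and all cells of column $z$. Any three rows are held by a common group.*

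*Proof.* (a) A marked label takes some value in $V$. The fraction of such labels is at most $2^{k-1}2^{k+1}/s=1/k$. There are $kH$ rows and $kH^2$ cells.

(b) Let $\pi$ be the common stack, and let $\ell'<\ell$ be the two levels. Take a string $\tau$ of length $\ell'-1$ and extend $\tau1$ to length $\ell-1$. Since $\pi^{\ell,0}$ is $(V,\ell)$-marked, $\pi$ takes a value in $V$ at a string with prefix $\tau1$. Thus $z'=\pi^{\ell',1}$ takes a value in $V$ at a string with prefix $\tau$. So $z'$ is $(V,\ell')$-marked, and $\ell(e)\le\ell'$ for all $e\le i'$.

(c) Repeat this argument, starting from the marked label $\pi^{\ell,1}$ and using $\tau0$.

(d) The map $\pi$ takes at most $2^k$ values, and three labels take at most $3\cdot2^{k-1}$. Choose $V$ containing these values. ∎

For each stack, fix a group as in (d) and call it the *owner* of the stack.

Every row and every cell has between $1$ and $m$ holders. For each row $i$, give its holders positive integer multiplicities $w_i^V$ with sum $m$. For each cell $u$, choose multiplicities $w_u^V$ in the same way.

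### 3.2. The options

Put

$$h=H/2,\qquad t=\lceil\nu/(Eh)\rceil,\qquad q=2^t,\qquad Q=qH^h.$$

A *row value* is a polynomial $f$ of degree less than $h$ with coefficients in $\{0,\dots,q-1\}$. It is determined by the integer $X=f(q)$, which has $ht$ bits. Assign each Boolean variable to its own bit of some row. Values for all rows then specify a truth assignment.

Identify the labels with the integers $1,\dots,H$, so that $0\le f(z)\le Q$ for each label $z$. As in Toom's multiplication method [19], polynomials $f,\tilde f$ of degree less than $h$ satisfy

$$f(q)\tilde f(q)=\sum_{z=1}^H L_z\,f(z)\tilde f(z),\qquad L_z=\prod_{z'\ne z}\frac{q-z'}{z-z'}. \tag{2}$$

Each $L_z$ is an integer, since the nodes are consecutive integers. Also $|L_z|\le\Lambda:=(q+H)^H$. Define

$$M=24k^2H^2mEQ^2\Lambda,\qquad \eta_i=M^{-2i\cdot3^{\ell(i)}}.$$

These scales are at most one, and they satisfy

$$\eta_i\le\eta_e/M^2\ \text{ if } i>e,\qquad\qquad \eta_i\le\eta_e^2/M^2\ \text{ if }\ell(i)>\ell(e). \tag{3}$$

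An option of group $V$ specifies:

- a row value $f_i^V$ for each row $i$ that it holds, where we write $X_i^V=f_i^V(q)$;
- an integer $y_u^V\in[0,Q]$ for each cell $u$ that it holds;
- two integers $g_{\pi,1},g_{\pi,2}\in[0,kmQ]$ for each stack $\pi$ that it owns.

We keep only the options that satisfy every clause whose variables all lie in rows held by $V$. The intended value of $y^V_{i,z}$ is $f_i(z)$.

**Amounts and prices.** Each cell $u=(i,z)$ has two goods, $(u,1)$ and $(u,2)$. The buyers of the first are the holders of row $i$. The buyers of the second are the holders of cell $u$. Their amounts are

$$G^V_{u,1}=w_i^Vf_i^V(z),\qquad G^V_{u,2}=w_u^Vy_u^V.$$

Let $G_{u,b}\in[0,mQ]$ be the total over all buyers of $(u,b)$. The prices, as computed from the option of $V$, are

$$P^V_{u,1}=2\eta_iL_z\sum_{e<i}\eta_e\,y^V_{e,z},\qquad P^V_{u,2}=-\frac{2\eta_i^2}{M}f_i^V(z).$$

By Lemma 3(b) and (c), a buyer of $(u,b)$ can compute $P^V_{u',b}$ for every $u'\prec u$. By (d), an owner can compute all prices of its stack.

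**Balance constraints.** There are $d=2H^2$ constraints:

$$g_{\pi,b}=\sum_{u\in\pi}G_{u,b}\qquad\text{for every stack }\pi\text{ and }b=1,2. \tag{4}$$

The vector of an option lists its contributions to the difference of the two sides. We may take $W=kmQ$.

**The two numbers.** For an option of $V$, define

$$B^V=\sum_{i\text{ held}}w_i^V\eta_iX_i^V$$

and

$$\begin{aligned}
A^V={}&\sum_{i\text{ held}}w_i^V\eta_i^2(X_i^V)^2
+\sum_{u=(i,z)\text{ held}}w_u^V\frac{\eta_i^2}{M}(y_u^V)^2
-\sum_{(u,b)\text{ bought}}G^V_{u,b}\sum_{u'\prec u}P^V_{u',b}\\
&+\sum_{\pi\text{ owned}}\ \sum_{u=(i,z)\in\pi}\left[m\frac{\eta_i^2}{M}f_i^V(z)^2+\sum_{b=1}^2\Big(g_{\pi,b}-m\sum_{u'\prec u}y^V_{u'}\Big)P^V_{u,b}\right].
\end{aligned}$$

Both depend only on that option. They are rational, and we scale them to integers at the end.

### 3.3. Analysis

Fix a balanced selection. In a term belonging to a stack, the superscript $*$ refers to the owner of that stack. Put

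$$\bar f_i=\frac1m\sum_Vw_i^Vf_i^V,\qquad \bar X_i=\bar f_i(q),$$

$$\alpha_i=\sum_Vw_i^V(X_i^V-\bar X_i)^2,\qquad
\beta_i=\sum_z\sum_Vw_{i,z}^V\big(y_{i,z}^V-f_i^*(z)\big)^2.$$

Sums over $V$ run over the relevant holders or buyers. Since all copies are integers, each of $\alpha_i,\beta_i$ is either zero or at least $1/2$.

Call row $i$ *consistent* if $\alpha_i=\beta_i=0$. This means that all its copies equal one polynomial $f_i$, and every copy of every cell $(i,z)$ equals $f_i(z)$.

**Lemma 4.** *The quantity $\Delta=\sum_VA^V-\frac1m\big(\sum_VB^V\big)^2$ is zero if all rows are consistent, and positive otherwise.*

*Proof.* We first derive the identity

$$\Delta=\sum_i\eta_i^2\alpha_i+\sum_i\frac{\eta_i^2}{M}\beta_i+R_1+R_2+R_3, \tag{5}$$

where

$$\begin{aligned}
R_1&=\sum_{u=(i,z)}G_{u,1}\cdot2\eta_iL_z\sum_{e<i}\eta_e\big(y^*_{e,z}-\bar f_e(z)\big),\\
R_2&=\sum_b\sum_{u'\prec u}\sum_VG^V_{u,b}\big(P^*_{u',b}-P^V_{u',b}\big),\\
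R_3&=\sum_b\sum_{u'\prec u}\big(G_{u',b}-my^*_{u'}\big)P^*_{u,b}.
\end{aligned}$$

In all three sums, $*$ is the owner of the stack of $u$.

By (4), for $u\in\pi$,

$$g_{\pi,b}-m\sum_{u'\prec u}y^*_{u'}=G_{u,b}+\sum_{u'\prec u}\big(G_{u',b}-my^*_{u'}\big)+\sum_{u''\succ u}G_{u'',b}.$$

Hence the terms of $\sum_VA^V$ that contain prices add up to $\sum_{u,b}G_{u,b}P^*_{u,b}+R_2+R_3$. The terms $G_{u,2}P^*_{u,2}$ combine with the squares of $y_u^V$ and $f_i^*(z)$ to give $\sum_i\eta_i^2\beta_i/M$.

Next, using (2) and $G_{(i,z),1}=m\bar f_i(z)$,

$$\frac1m\Big(\sum_VB^V\Big)^2=m\sum_i\eta_i^2\bar X_i^2+\sum_{u=(i,z)}G_{u,1}\cdot2\eta_iL_z\sum_{e<i}\eta_e\bar f_e(z).$$

Subtracting the first sum from the squares of the $X_i^V$ gives $\sum_i\eta_i^2\alpha_i$. Subtracting the second from $\sum_uG_{u,1}P^*_{u,1}$ gives $R_1$. This proves (5).

If all rows are consistent, every term of (5) vanishes. Otherwise let $j$ be the first inconsistent row, and put

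$$S=\begin{cases}\eta_j^2&\text{if }\alpha_j>0,\\ \eta_j^2/M&\text{if }\alpha_j=0.\end{cases}$$

The first two sums of (5) contribute at least $S/2$. We claim that every nonzero term of $R_1,R_2,R_3$ has a scale factor of at most $S/M$. Note that $\eta_j^2/M^2\le S/M$.

- A term of $R_1$, or of $R_2$ with $b=1$, has a factor $\eta_i\eta_e$ with $e<i$. It vanishes if row $e$ is consistent. Otherwise $e\ge j$, and (3) gives $\eta_i\eta_e\le\eta_j^2/M^2$.
- A term of $R_2$ with $b=2$ has the factor $\eta_e^2/M$, where $e$ is the row of $u'$. It vanishes unless $\alpha_e>0$. If $e=j$, then $S=\eta_j^2$ and the factor equals $S/M$. If $e>j$, the factor is below $\eta_j^2/M^2$.
- In a term of $R_3$, let $e$ and $i$ be the rows of $u'$ and $u$. The term vanishes if row $e$ is consistent. Otherwise $e\ge j$. All scale factors in $P^*_{u,b}$ are at most $\eta_i$. Since $\ell(i)>\ell(e)$, (3) gives $\eta_i\le\eta_j^2/M^2$.

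So each price or price difference that contributes has absolute value at most $2E\Lambda Q\cdot S/M$. The amounts multiplying it total at most $mQ$ in absolute value. There are $kH^2$ cells in $R_1$, and at most $k^2H^2$ triples $(b,u',u)$ in each of $R_2$ and $R_3$. Therefore

$$|R_1|+|R_2|+|R_3|\le3k^2H^2\cdot mQ\cdot2E\Lambda Q\cdot\frac SM=\frac S4,$$

and $\Delta\ge S/4>0$. ∎

*Proof of Theorem 3.* Put $\Theta=M/\eta_E$, and give each option the integers $A_o=m\Theta^2A^V$ and $B_o=\Theta B^V$. Then $A-B^2=m\Theta^2\Delta\ge0$ for every balanced selection.

If equality holds, all rows are consistent and define one truth assignment. Each clause involves at most three rows, so by Lemma 3(d) some group checks it. The assignment is therefore satisfying.

Conversely, a satisfying assignment gives row values $f_i$. Let every group use these values and their evaluations, and define $g_{\pi,b}$ by (4). This is a balanced selection with $\Delta=0$.

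It remains to bound the size. We have $\log W=t+O(H\log H)$ and $H^2t\le2\nu/k+H^2$. Hence

$$H^2\log(2mW+1)=O(\nu/k+H^4)=O(\nu/\log\log\nu).$$

By Lemma 3(a), a group has at most

$$(q^h)^H(Q+1)^{H^2}(W+1)^{2H^2}\le(W+1)^{4H^2}$$

options. The numbers $A_o,B_o$ have $O(3^kE\log M)=\nu^{O(1)}$ bits. So the system can be listed in the stated time. ∎

## 4. LOWER BOUNDS FOR PACKING AND COVERING

We now turn options into Knapsack items. First we encode the selection and balance requirements in the item values.

**Lemma 5.** *For a multiple-choice system one can compute positive integers $c_o$ and $T$, with*

$$\log T=O\big(m\log(m+1)+d\log(2mW+1)\big),$$

*such that a nonnegative integer vector $x$ has $c^Tx=T$ exactly when it is the incidence vector of a balanced selection.*

*Proof.* Put $R=2mW+1$, $Y=(m+1)^mR^d$ and $U=(2m+3)Y$. For an option $o$ of the $j$-th group, set

$$c_o=U+(m+1)^{j-1}+(m+1)^m\sum_{i=1}^dR^{i-1}a_{o,i},\qquad T=mU+\sum_{j=1}^m(m+1)^{j-1}.$$

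Since $|c_o-U|\le Y$ and $0\le T-mU\le Y$, a solution of value $T$ has exactly $m$ items. Reducing modulo $(m+1)^m$ and comparing digits shows that it has one item from each group. The entries of the sum of its vectors lie in $[-mW,mW]$, so uniqueness of balanced base-$R$ expansions shows that they vanish. The converse is immediate. ∎

Next we choose demands that are almost proportional to the values.

**Lemma 6.** *Let $p$ have positive coordinates, with $F(p)=1$. Let $d_o=(c_o/T)p+e_o$, where $-p/(4T^2)\le e_o\le p/(4T^2)$, and let $|C-1|<1/(2T)$. There is a feasible solution with $\sigma c^Tx\le\sigma T$ if and only if some balanced selection satisfies*

$$\sigma\Big(F\big(p+\textstyle\sum_oe_o\big)-C\Big)\ge0. \tag{6}$$

*This holds for both integer and binary variables.*

*Proof.* Since $c_o\ge1$, monotonicity and homogeneity give

$$\Big(1-\frac1{4T}\Big)\frac{c^Tx}{T}\le F(Dx)\le\Big(1+\frac1{4T}\Big)\frac{c^Tx}{T}.$$

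Thus $c^Tx\le T-1$ implies $F(Dx)<C$, and $c^Tx\ge T+1$ implies $F(Dx)>C$. The solution in question must have value exactly $T$, and Lemma 5 applies. ∎

Values are integers, so a scheme run with $\epsilon=1/(2T)$ decides whether (6) can be satisfied. In both reductions below we put

$$K=1+m\max_o\max(|A_o|,|B_o|),\qquad \delta=\frac1{K_0K^3T^2},\qquad C=1-\frac{\sigma\delta^2}{2},$$

where $K_0$ is a sufficiently large integer depending only on $F$.

The vectors $p$ and $v$ chosen below satisfy semi-algebraic conditions over $\mathbb Q$. We may therefore take them to be fixed algebraic vectors. To obtain integer data, approximate each demand coordinate within $\delta^3/m$ by a multiple of $\delta^3/(2m)$, and scale the demands and $C$ by $2m/\delta^3$. A monotone homogeneous function is Lipschitz near $p$, so the rounding changes the left side of (6) by $O(\delta^3)$. Both reductions have a margin of at least $\delta^2/4$, which absorbs this error.

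*Proof of the lower bound in Theorem 2(ii).* Suppose the Hessian of $F$ vanished throughout the dense open set on which $F$ is smooth. Then $F$ would have finitely many linear pieces, and $\sigma F$, being convex, would be in class (i). So there is a point $p$ with positive coordinates, near which $F$ is smooth, whose Hessian is nonzero. Scale it so that $F(p)=1$.

Homogeneity gives $\nabla F(p)^Tp=1$ and $\nabla^2F(p)\,p=0$. We can therefore choose $v$ with

$$\nabla F(p)^Tv=0,\qquad v^T\nabla^2F(p)\,v=2\sigma.$$

Take the system of Theorem 3, and put $e_o=\delta B_ov-\sigma\delta^2A_op$. For a balanced selection, Taylor's formula gives

$$\sigma\Big(F\big(p+\textstyle\sum_oe_o\big)-C\Big)=\delta^2\Big(B^2-A+\frac12\Big)+O(\delta^3K^3).$$

The integer $A-B^2$ is nonnegative. So this expression is at least $\delta^2/4$ if $A=B^2$, and at most $-\delta^2/4$ otherwise. By Lemma 6, a scheme run with $\epsilon=1/(2T)$ decides satisfiability.

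Theorem 3 and Lemma 5 give $|\mathcal I|/\epsilon\le N_0$ for some $N_0=2^{\Theta(\nu/\log\log\nu)}$. Since $\log\log\log N_0=\Theta(\log\log\nu)$, running time (1) would solve 3-SAT in time $2^{o(\nu)}$. ∎

*Proof of the lower bound in Theorem 2(iii).* We first find $p$ with positive coordinates and $F(p)=1$, and a vector $v$, such that

$$\sigma\big(F(p+tv)-1\big)\le-t^2\qquad\text{for all sufficiently small }|t|. \tag{7}$$

By continuity, $\sigma F$ rises above its chord on some segment in the interior of the orthant. Parametrize the segment by $t\in[0,1]$, subtract the chord, and add $\zeta t^2$ for a small $\zeta>0$. The resulting function has an interior maximum. After translating the parameter and rescaling, this gives $p$, $v_0$, $\gamma$ and $\zeta'>0$ with $F(p)=1$ and

$$\sigma F(p+tv_0)\le\sigma(1+\gamma t)-\zeta't^2$$

for small $|t|$. Divide by $1+\gamma t$, and use

$$\frac{p+tv_0}{1+\gamma t}=p+\frac{t}{1+\gamma t}(v_0-\gamma p).$$

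A suitable multiple $v$ of $v_0-\gamma p$ then satisfies (7).

Now take a graph on $[n]$ and a clique size $\kappa$. Form one group for each $i\in[\kappa]$, whose options are the vertices. Form one group for each pair $i<j$, whose options are the ordered pairs of adjacent vertices. There are no balance constraints, and all $A_o$ are zero.

Write the numbers $B_o$ in base $2n+1$, with one digit for each ordered pair of distinct indices. Vertex $a$ in group $i$ has digit $a$ at every place $(i,j)$. The pair $(a,a')$ in group $i<j$ has digit $-a$ at $(i,j)$ and digit $-a'$ at $(j,i)$. All other digits are zero. Some selection has $B=0$ exactly when the graph has a clique of size $\kappa$.

Put $e_o=\delta B_ov$. By (7), the left side of (6) equals $\delta^2/2$ if $B=0$, and is at most $-\delta^2/2$ otherwise. Here $T$ depends only on $\kappa$. An efficient PTAS would therefore decide the clique problem in time $g(\kappa)n^{O(1)}$, contradicting ETH. ∎

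Together with Lemmas 1 and 2, this proves Theorem 2. The Euclidean norm on $\mathbb R_+^2$ is admissible, convex and not piecewise linear, so Theorem 1 follows.

*Proof of Corollary 1.* Take the system of Theorem 3 and the values of Lemma 5. With $K$ as above, put $\gamma=12KT$ and

$$\mu_o=\gamma c_o-B_o,\qquad v_o=\gamma^2Tc_o+2\gamma TB_o+A_o,\qquad C=2\gamma T.$$

Then $\mu_o\ge(1-\frac1{4T})\gamma c_o$ and $v_o\ge(1-\frac1{4T})\gamma^2Tc_o$. Hence every solution of value at least $T+1$ is infeasible.

A solution of value $T$ is a balanced selection. For such a solution,

$$C-\mu^Tx=\gamma T+B>0,\qquad v^Tx=(\gamma T+B)^2+(A-B^2).$$

It is feasible exactly when $A=B^2$. So the optimum reaches $T$ exactly when the formula is satisfiable, and we conclude as in case (ii). ∎

## 5. CONCLUSION

Under ETH, the shape of an admissible function determines which kind of approximation scheme its unbounded packing and covering problems admit. Neither of the two alternating current problems has an FPTAS, but they are far apart. PACKING has no efficient PTAS, while COVERING has a scheme that is almost fully polynomial.

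Our bounds in class (ii) do not match. The exponent is at most of order $\log\log N$, and under ETH it cannot be $o(\log\log\log N)$. The loss comes from Lemma 3, where the number of stacks is doubly exponential in their height. Closing this gap is the main remaining question. It would also be interesting to exclude an FPTAS under an assumption weaker than ETH, and to obtain the running time of Algorithm 1 for binary variables, for which we have proved only the lower bounds.
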